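# Critical Scaling and a Tuning-Free Parameter Update for Federated Learning with Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary neural network (BNN) is trained by accumulating gradients in auxiliary real-valued parameters. In the federated scheme of Yang, Zhang and Yang, $M$ clients upload only the signs of these parameters. Each client then rescales its own copy using the vote count, a maximum likelihood estimate and a hand-tuned factor $\alpha$. We ask when this reproduces the training that averages the real values. For Gaussian gradient noise, an arbitrary loss and many clients, we prove that it does so over a horizon of $T\to\infty$ rounds if and only if $T|\alpha-\sqrt{\pi/2}|\to0$ and $T=o(\sqrt M)$. The effective number of clients is then $2M/\pi$. With any smaller constant $\alpha$ the scheme forgets its gradients, and with any larger one it freezes at a random model. We then give an update with no hyperparameter that works for every $T=o(M)$, the largest possible range. We also determine all unbiased updates and show that no choice of $\alpha$ gives one.

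## I. Introduction

In federated learning (FL), clients train a common model by exchanging parameters instead of data [1]. BNNs are attractive here because a weight costs one bit. Their training, however, keeps a real-valued auxiliary parameter behind each weight [2]. This parameter adds up many noisy gradients before the weight flips, and its memory is central to successful training [3], [4].

Yang, Zhang and Yang [5] proposed to keep this memory while uploading only the binary model. Their reference method, BiFL-Full, averages the auxiliary parameters. Their update ML-PU replaces that average by $\alpha$ times a maximum likelihood estimate, computed from the client's own value and the vote count. It needs no knowledge of the noise level. Their federated convergence theorem assumes that the update is unbiased, and they leave $\alpha$ to experiment. The best values they report are $1.25$ on MNIST and $1.75$ on FEMNIST.

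Other one-bit methods avoid the difficulty by changing the message. They upload signs of gradient estimates [6], [7], keep an error buffer [8], or round the weights at random on a scale shared by all clients [9]. One-bit mean estimation has also been studied, with known and unknown variance, and the efficiency $2/\pi$ is familiar there [10], [11]. These results do not cover an estimate that is fed back as the next round's input. We know of no analysis of the dynamics of ML-PU.

We therefore ask: *can rescaling by the vote count preserve the accumulated gradient, and for how many rounds?* Our contributions are the following.

- We show that ML-PU has a phase transition at $\alpha_c=\sqrt{\pi/2}=1.2533\ldots$. For any other $\alpha$, even exponentially long training on a weak constant gradient is worth only $(\alpha+\alpha_c)/|\alpha-\alpha_c|$ rounds.
- We find the scaling limit at the transition. An explicit cubic weight decay appears after order $\sqrt M$ rounds, and no tuning of $\alpha$ removes it.
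- We propose the *sine rule*, which has the same messages and storage as ML-PU and no hyperparameter. It extends the horizon from $o(\sqrt M)$ to $o(M)$.
- We classify the unbiased updates in the Gaussian model of [5]. The only rescaling among them ignores the server.

Several ingredients have earlier sources. Cubic critical dynamics on the time scale $\sqrt M$ are known for mean-field models [12]. The stationary law behind the sine rule comes from threshold autoregression [13], and a related fixed-point identity is used in zero-crossing frequency estimation [14]. Storing a sum along a line of fixed points is an idea from neuroscience [15]. Our last proof uses the Poisson equation method of stochastic approximation [16].

Section II sets up the model, and Section III treats unbiased updates and introduces the sine rule. Section IV states the limit theorems, Section V evaluates them, and Section VI concludes. The longer proofs are in the Appendix.

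## II. Preliminary

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Z,Z'$ be independent standard normals. Put $\Psi=2\Phi-1$ and $\kappa=\mathbb E|Z|=\sqrt{2/\pi}$. A bar denotes an average over the clients, and $\|x\|_r^r=\overline{|x|^r}$. Limits are taken as $M\to\infty$.

### A. Federated Training of Binary Models

Fix the number $N$ of weights and a differentiable loss $F:\mathbb R^N\to\mathbb R$. No convexity is needed.

**Assumption 1.**
1. At the common binary model $\mathbf W^b_t$, client $i$ computes the stochastic gradient $\nabla F(\mathbf W_t^b)-\sigma\mathbf Z_{i,t+1}$. All entries of the $\mathbf Z_{i,t}$ are independent standard normals.
2. $M$ is odd, the auxiliary parameters start at zero, and $\mathbf W_0^b$ is fixed.
3. The learning rate $\eta$ is constant, and there is no clipping.

Plain symbols refer to one weight and bold symbols to all $N$. Measuring auxiliary parameters in units of $\eta\sigma$, one round is

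$$x_{i,t+1}=y_{i,t}+h_t+Z_{i,t+1},\qquad w_{t+1}=\overline{\operatorname{Sign}(x_{t+1})},\qquad y_{i,t+1}=U(x_{i,t+1},w_{t+1}).\tag{1}$$

Here $\mathbf h_t=-\nabla F(\mathbf W^b_t)/\sigma$, the *vote* $w_t$ is broadcast by the server, and $U$ is the update rule. We set $x_{i,0}=y_{i,0}=w_0=0$. Both rules that we analyze give every $y_{i,t}$ the sign of $w_t$, so the clients do share the model $\mathbf W_t^b=\operatorname{Sign}(\mathbf w_t)$ for $t\ge1$.

A rule is *scale-free* if $U(cx,w)=cU(x,w)$ for all $c>0$. Such a rule can be run without knowing $\sigma$, and its binary trajectory does not depend on $\eta$. For a given number of clients and rounds, omitting the clipping therefore amounts to taking $\eta$ small.

Memory matters when gradients are weak compared with the noise. We write

$$\sigma=\sqrt{MT},\qquad \varepsilon=\sqrt{T/M},\qquad \mathbf V_t=\frac{\mathbf w_t}{\kappa\varepsilon}.$$

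Thus the *horizon* $T=T_M\ge1$ is the number of rounds needed for the pooled gradients to rise above the noise.

Consider BiFL-Full with the same $\sigma$ and $\lceil 2M/\pi\rceil$ clients. Its auxiliary vector, divided by $\varepsilon$, is asymptotically the Euler scheme with step $1/T$ for

$$d\mathbf X=-\nabla F(\operatorname{Sign}\mathbf X)\,d\tau+\sqrt{\pi/2}\,d\mathbf B,\qquad \mathbf X(0)=0,\tag{2}$$

where $\mathbf B$ is a standard Brownian motion.

**Definition 1.** A rule *tracks BiFL-Full* over a horizon $T\to\infty$ if, for every $F$, the process $\mathbf V_{\lfloor\tau T\rfloor}$ converges in law to the solution of (2), uniformly on bounded intervals of $\tau$.

The binary model at each time $\tau>0$ then has the same limit law as under BiFL-Full.

### B. Maximum Likelihood Parameter Updating

Let $k=M(1+w)/2$ be the number of positive signs. In ML-PU, a client with $x>0$ takes the maximizer $\hat u$ of

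$$(k-1)\ln\Phi(u)+(M-k)\ln(1-\Phi(u))+\ln v-\tfrac12(v-u)^2,\qquad v=\tfrac12\big(u+\sqrt{u^2+4}\big).\tag{3}$$

The case $x<0$ is symmetric. The update of [5] is

$$U(x,w)=\alpha\hat u\Big(|x|\sqrt{1+\hat u^2/4}-\hat ux/2\Big).\tag{4}$$

For a unanimous vote, $\hat u$ is infinite and (4) is read as its limit $\alpha x$.

**Lemma 1.** *For $x\ne0$, the update (4) has the sign of $w$. The following hold uniformly for bounded $\alpha>0$ and large $M$.*

1. *If $|w|\le1/2$ and $u=\Psi^{-1}(w)$, then*
$$U(x,w)=\alpha u\Big(|x|\sqrt{1+u^2/4}-ux/2\Big)+O(|x|/M)=\big(\alpha w/\kappa+O(w^2+1/M)\big)|x|.$$
2. *If $0<v\le\min(w,1/2)$, then $U(x,w)\ge\big(\alpha v/\kappa-O(v^2+1/M)\big)|x|$.*

*Proof.* See Appendix A. ∎

Near a tie, ML-PU thus uses $|x|$ as its estimate of the noise level. This is too small on average by the factor $\kappa$, which explains the critical value $\alpha_c=1/\kappa$.

## III. Parameter Updating from the Vote Count

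### A. Unbiased Updating

The factor $\alpha$ was introduced in [5] to remove bias. We first show that it cannot.

**Theorem 1.** *Fix $M\ge3$, and let $U$ be measurable and polynomially bounded in $x$. Let $x_1,\dots,x_M$ be independent $\mathcal N(\mu,s^2)$ variables with vote $w$. Then $\mathbb E\,U(x_1,w)=\mu$ for all $\mu$ and all $s>0$ if and only if, for some function $q$,*

$$U(x,w)=x+q(w)\,(w-\operatorname{Sign}x)\tag{5}$$

*for almost every $x$ and every vote $w$ compatible with its sign.*

*Proof.* See Appendix B. ∎

The rules (5) conserve the clients' sum exactly, and for constant $q$ they are known from quantized consensus [17]. The only scale-free one is $U=x$. Since ML-PU flips the minority, it is biased for every positive $\alpha$, even one that depends on the vote.

### B. The Sine Rule

After an update, all clients hold values of the same sign, so their distribution is not Gaussian. We look instead for a one-sided distribution that a noisy round leaves unchanged. The proposed rule is

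$$U(x,w)=\sin(\pi w/2)\,|x|.\tag{6}$$

**Lemma 2.** *Let $A\in\mathbb R$ and $x=A|Z'|+Z$. Then $|x|$ has the law of $\sqrt{1+A^2}\,|Z|$, and $w:=\mathbb E\operatorname{Sign}x=\frac2\pi\arctan A$. Hence $\sin(\pi w/2)|x|$ has the law of $A|Z'|$.*

*Proof.* We have $|x|=|AZ'+\operatorname{Sign}(Z')Z|$, and $\operatorname{Sign}(Z')Z$ is a standard normal independent of $Z'$. The event $x>0$ is a sector of angle $\pi+2\arctan A$ in the $(Z',Z)$ plane. Finally, $\sin(\arctan A)=A/\sqrt{1+A^2}$. ∎

With infinitely many clients and no gradient, the sine rule therefore preserves every amplitude $A$.

## IV. Theoretical Analysis

### A. ML-PU with a Fixed Scaling Parameter

Put $a=\alpha/\alpha_c$. Consider the chain

$$\mathbf X_{t+1}=a\mathbf X_t-\nabla F(\operatorname{Sign}\mathbf X_t)+\sqrt{\pi/2}\,\boldsymbol\xi_{t+1},\qquad \mathbf X_0=0,\tag{7}$$

where the $\boldsymbol\xi_t$ are independent standard normal vectors and $\operatorname{Sign}\mathbf X_0$ is read as $\mathbf W_0^b$.

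**Theorem 2.** *Under Assumption 1, run ML-PU with a fixed $\alpha>0$ and $T=1$.*

1. *For each $n$, $(\mathbf V_1,\dots,\mathbf V_n)$ converges in law to $(\mathbf X_1,\dots,\mathbf X_n)$.*
2. *Let $\alpha\ne\alpha_c$. Then $\operatorname{Sign}\mathbf X_t$ has a limit law $\Pi_\alpha$, which gives positive mass to every binary model. There is $c>0$ such that $\mathbf W^b_{t_M}$ converges in law to $\Pi_\alpha$ whenever $t_M\to\infty$ and $t_M\le e^{cM}$. If $\alpha>\alpha_c$, the probability that any weight flips between rounds $t_M$ and $e^{cM}$ tends to zero.*
3. *If in addition $\partial_jF$ equals a constant $g\ne0$ on $\{\pm1\}^N$, then under $\Pi_\alpha$ weight $j$ takes the wrong value $\operatorname{Sign}g$ with probability*
$$\Phi\Big(-|g|\sqrt{2n(\alpha)/\pi}\Big),\qquad n(\alpha)=\frac{\alpha+\alpha_c}{|\alpha-\alpha_c|}.\tag{8}$$

*Proof.* See Appendix C. ∎

After $t$ rounds, BiFL-Full with $2M/\pi$ clients errs with probability $\Phi(-|g|\sqrt{2t/\pi})$. So ML-PU stops improving at the level of $n(\alpha)$ rounds. Below $\alpha_c$ it effectively uses the most recent rounds, and above $\alpha_c$ the earliest ones.

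### B. ML-PU near the Critical Value

We now let $\alpha$ depend on $M$. Define

$$\lambda=\sqrt{\frac\pi8}-\frac\pi{12}-\frac7{24}=0.07319\ldots$$

**Theorem 3.** *Under Assumption 1, let $T\to\infty$, and let $\alpha=\alpha_M\ge1$ be bounded.*

1. *If $T(\alpha/\alpha_c-1)\to\gamma\in\mathbb R$ and $T^2/M\to\rho<\infty$, then $\mathbf V_{\lfloor\tau T\rfloor}$ converges in law to the solution of*
$$d\mathbf X=\big[-\nabla F(\operatorname{Sign}\mathbf X)+\gamma\mathbf X-\rho\lambda\mathbf X^3\big]d\tau+\sqrt{\pi/2}\,d\mathbf B,\qquad\mathbf X(0)=0,\tag{9}$$
*where the cube is taken entrywise.*
2. *ML-PU tracks BiFL-Full if and only if $T|\alpha-\alpha_c|\to0$ and $T=o(\sqrt M)$.*

*Proof.* See Appendices D and E. ∎

For a constant partial derivative $g$ and $\rho>0$, the corresponding coordinate of (9) has stationary density proportional to

$$\exp\Big\{\tfrac4\pi\big(-gx+\tfrac\gamma2x^2-\tfrac{\rho\lambda}4x^4\big)\Big\}.$$

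An error floor therefore remains when a client's gradient-to-noise ratio $|h|$ is of order $M^{-3/4}$. Away from $\alpha_c$, the floor (8) already appears at order $M^{-1/2}$.

### C. The Horizon of the Sine Rule

**Theorem 4.** *Under Assumption 1, the sine rule tracks BiFL-Full over every horizon $T\to\infty$ with $T=o(M)$. No rule tracks BiFL-Full unless $T=o(M)$.*

*Proof.* The first claim is proved in Appendix F. For the second, $|V_t|\le1/(\kappa\varepsilon)$ while $\mathbf X(1)$ in (2) is unbounded, so tracking forces $\varepsilon\to0$. ∎

For a constant gradient with $M^{-1}\ll|h|\ll M^{-1/2}$, take $T=1/(Mh^2)$. After $\tau T$ rounds, the error probability of the sine rule tends to $\Phi(-\sqrt{2\tau/\pi})$. This vanishes as $\tau$ grows, so the floor at $M^{-3/4}$ is absent.

## V. Numerical Results

The table evaluates (8) for $|g|=0.1$. These are limit values, and we have run no simulations.

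| $\alpha$ | 1 | 1.2 | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|---|
| Effective rounds $n(\alpha)$ | 8.9 | 46 | 755 | 11.2 | 6.0 | 4.4 |
| Error probability | 0.41 | 0.29 | 0.014 | 0.39 | 0.42 | 0.43 |

For $M=100$, the value $1.25$ lies well inside the critical window, since $\sqrt M|\alpha/\alpha_c-1|\approx0.03$. There (9) is the relevant description, and its cubic coefficient $\rho\lambda$ reaches one at $T\approx37$.

The closeness of $\alpha_c$ to the value tuned on MNIST is only suggestive. The experiments in [5] use Adam, clipping and a fitted approximation to $\hat u$, none of which our model includes.

## VI. Conclusions and Future Directions

We have determined when rescaling by the vote count preserves accumulated gradients. ML-PU does so only at $\alpha=\sqrt{\pi/2}$, and only for $o(\sqrt M)$ rounds. The sine rule does so for $o(M)$ rounds without tuning, although no nontrivial scale-free rule is unbiased.

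Both results concern weights that start undecided, and both rely on Gaussian noise. For another symmetric Lipschitz noise density $f$ with finite variance, the linearization in Appendix C gives $a=\alpha\sqrt{2\pi}f(0)\int|z|f(z)\,dz$. The critical value thus depends on the shape of the noise. Rules that adapt to this shape, and clients with different losses, remain to be studied.

## Appendix

Let $\mathcal F_t$ be the history up to round $t$, and put $\zeta_{t+1}=w_{t+1}-\overline{\Psi(y_t+h_t)}$. Given $\mathcal F_t$, these variables are centered and independent across weights. Independence across clients and Hoeffding's inequality give

$$M\operatorname{Var}(\zeta_{t+1}\mid\mathcal F_t)=1-\overline{\Psi(y_t+h_t)^2},\qquad \mathbb P(|\zeta_{t+1}|>z\mid\mathcal F_t)\le2e^{-Mz^2/2}.\tag{10}$$

Constants never depend on $M$ or $t$.

### A. Proof of Lemma 1

Let $x>0$. The last two terms of (3) have derivative $v-u=1/v$, which decreases in $u$. The first two terms are concave, so (3) is strictly concave. Its derivative has the sign of

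$$k-1-(M-1)\Phi(u)+r(u),\qquad r=\frac{\Phi(1-\Phi)}{v\phi}.$$

The function $r$ is positive and tends to zero at $+\infty$. It is bounded, by the Mills ratio bound and $1/v\le1+|u|$. Hence $\Psi(\hat u)=w+O(1/M)$, including when $k=M$.

At $u=0$ the expression equals $k-(M+1)/2+\sqrt{\pi/8}$. Since $M$ is odd and $0<\sqrt{\pi/8}<1$, the maximizer has the sign of $w$. Both conclusions extend to $x<0$ by symmetry.

With $\hat u=2\sinh\psi$, (4) equals $\alpha x(1-e^{-2\psi\operatorname{Sign}x})$. This increases with $\hat u$ and vanishes at zero, which proves the claim on the sign. Taylor expansion gives part 1, and monotonicity gives part 2. ∎

### B. Proof of Theorem 1

A rule of the form (5) conserves the sum, so it is unbiased by exchangeability.

Conversely, put $x=x_1$ and $p=\Phi(\mu/s)$. The number of positive values at the other clients is binomial with parameters $M-1$ and $p$, and is independent of $x$. Passing from the Bernstein basis to monomials, unbiasedness becomes

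$$\sum_{r=0}^n p^r\,\mathbb Ef_r(x)=0\quad\text{for all }\mu,s,\tag{11}$$

with $n=M-1$. Here $(f_r(x))_r$ is the image of the $M$ compatible values of $U(x,\cdot)-x$ under a fixed invertible matrix.

We show by induction on $n$ that polynomially bounded functions satisfying (11) are a.e. constant on each half-line. For $n=0$, letting $s\to0$ gives $f_0=0$ a.e.

Let $n\ge1$. Fix a Lebesgue point $\mu<0$ of $f_0$ and $f_1$, and let $s\to0$. Then $p\to0$, so $f_0(\mu)=0$. Thus $f_0$ vanishes a.e. on the negative axis. Dividing (11) by $p$ now gives
$$\mathbb E[f_0(x)\mid x>0]\to-f_1(\mu).$$

Put $\ell=|\mu|/s^2$. Given $x>0$, the variable $z=\ell x$ has density proportional to $e^{-z-s^2z^2/(2\mu^2)}$. Dominated convergence therefore yields
$$\lim_{\ell\to\infty}\int_0^\infty f_0(z/\ell)e^{-z}dz=-f_1(\mu).$$
The left side is a number $c$ that does not depend on $\mu$. Replace $f_0$ by $f_0-c\mathbf 1_{x>0}$ and $f_1$ by $f_1+c$. This preserves (11), and both functions now vanish a.e. on the negative axis.

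Next take $s=1$ and $\mu=-\ell\to-\infty$. Both $p$ and $\mathbb Ef_1(x)$ are $O(\phi(\ell))$, so (11) gives $\mathbb Ef_0(x)=O(\ell^C\phi(\ell)^2)$. Equivalently,

$$L(\ell):=\int_0^\infty f_0(x)e^{-x^2/2}e^{-\ell x}dx=O(\ell^Ce^{-\ell^2/2}).$$

For each $b>0$, the function $e^{bz}L(z)$ has exponential type in the right half-plane. It is bounded on the imaginary axis and on the positive real axis. Apply the Phragmén–Lindelöf principle to the two quadrants and then to the half-plane. This bounds it by $\sup_{y\in\mathbb R}|L(iy)|$. Letting $b\to\infty$ gives $L=0$, so $f_0=0$ a.e. Dividing (11) by $p$ completes the induction.

Hence $U(x,w)-x=R(\operatorname{Sign}x,w)$ a.e. for some $R$. Sum over the clients and use completeness of the binomial family. This gives $(1+w)R(1,w)+(1-w)R(-1,w)=0$ for each $w$, which is (5). ∎

### C. Proof of Theorem 2

*Finitely many rounds.* Here $h_t=O(M^{-1/2})$, and $|w_t|\ge1/M$ for $t\ge1$. Suppose $|w_t|\le1/2$ and $\|x_t\|_2\le3$. Lemma 1 and $\Psi(z)=\kappa z+O(z^2)$ give

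$$\|y_t\|_2\le C|w_t|,\qquad w_{t+1}=\alpha\|x_t\|_1w_t+\kappa h_t+\zeta_{t+1}+O(w_t^2+1/M).\tag{12}$$

For $r=1,2$ we also have

$$\big|\|x_{t+1}\|_r-\|Z_{t+1}\|_r\big|\le\|y_t\|_2+|h_t|.\tag{13}$$

Call a sequence of times $t$ *regular* if $\mathbf V_t$ is tight and, for each weight, $\|x_t\|_1\to\kappa$ and $\|x_t\|_2\to1$ in probability. If $t$ is regular, then (12) and (13) show that $t+1$ is regular and that

$$\mathbf V_{t+1}=a\mathbf V_t-\nabla F(\mathbf W_t^b)+\sqrt M\boldsymbol\zeta_{t+1}/\kappa+o_P(1).$$

This identity also holds at $t=0$, and $t=1$ is regular. By (10) and the central limit theorem, the conditional law of the noise term tends to $\mathcal N(0,\frac\pi2I)$. Each new limit variable has a density, so $\operatorname{Sign}$ is almost surely continuous at it. Induction proves part 1. The same argument applies from any regular time, along a subsequence on which $(\mathbf V_t,\mathbf W_t^b)$ converges.

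*The case $a<1$.* Fix $a'\in(a,1)$ and a small $\delta>0$. For small $c$, with probability tending to one, every $t\le e^{cM}$ satisfies
$$|\zeta_t|\le\delta^2,\qquad\|Z_t\|_1\le\kappa+\delta,\qquad\|Z_t\|_2\le2.$$
On this event, induction with (12) and (13) gives $|w_t|\le\delta$, $\|x_t\|_2\le3$, $\|x_t\|_1\le\kappa+C\delta$, and

$$|w_{t+1}|\le a'|w_t|+|\zeta_{t+1}|+C/\sqrt M.$$

By (10), $\mathbf V_t$ restricted to this event is bounded in $L^1$, uniformly in $t$. So all these times are regular.

The chain (7) contracts up to a bounded drift, and its transition density is bounded below on compact sets. By Harris' theorem [18], it converges to a unique stationary law, uniformly over bounded sets of starting points. This law has a positive density. Apply the preceding argument from time $t_M-n$, and then let $n\to\infty$. This proves part 2 for $a<1$.

*The case $a>1$.* Choose $L,b>0$ with $\alpha\,\mathbb E\min(|Z|,L)>1+3b$. For every $z$, the variable $|z+Z|$ stochastically dominates $|Z|$. By Hoeffding's inequality, for small $c$ and with probability tending to one,
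$$\alpha\,\overline{\min(|x_t|,L)}\ge1+3b\qquad\text{for all }1\le t\le e^{cM}.$$

Suppose $w_t\ge v$, where $K/\sqrt M\le v\le\delta$. Lemma 1 and monotonicity of $\Psi$ give
$$\Psi(y_{i,t})\ge\alpha v\min(|x_{i,t}|,L)-C(v^2+1/M).$$
For $\delta$ small and $K$ large, it follows that $w_{t+1}\ge(1+2b)v-|\zeta_{t+1}|$.

Put $v_n=\min(\delta,K(1+b)^n/\sqrt M)$. If $w_s\ge v_0$, then $w_{s+n}\ge v_n$ up to round $e^{cM}$, unless $|\zeta_{s+n+1}|>bv_n$ for some $n$. By (10), this exception has probability at most

$$2\sum_{n\ge0}e^{-b^2K^2(1+b)^{2n}/2}+2e^{cM-b^2\delta^2M/2}.\tag{14}$$

For small $c$, (14) vanishes as $M\to\infty$ and then $K\to\infty$. Negative votes are symmetric.

The same growth argument applies to (7). For large $K$, a coordinate of absolute value at least $K$ diverges without changing sign, with probability close to one. From any state, the next step reaches that level with probability bounded below. By Lévy's zero–one law, every coordinate almost surely tends to $+\infty$ or $-\infty$. Every pattern of signs has positive probability, since the first step can land deep in any orthant. Part 1 at a large fixed time $s$, together with (14), now proves part 2.

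*Part 3.* For $a<1$, the stationary law of coordinate $j$ is normal. For $a>1$, the limit of $a^{-t}X_{t,j}$ is normal. In both cases the mean is $-g/|1-a|$ and the variance is $\pi/(2|1-a^2|)$. This gives (8). ∎

### D. A Convergence Criterion

Let $b(x)=\gamma x-\rho\lambda x^3$ with $\rho\ge0$, and let $T\to\infty$. Let $\mathbf Y_t$ be adapted, with $\mathbf Y_0=0$ and $\operatorname{Sign}\mathbf Y_t=\mathbf W_t^b$ for $t\ge1$. For $K\ge1$, let $\theta$ be the first $t$ with $\max_j|Y_{t,j}|>K$ or $t\ge KT$. From here on, constants may depend on $K$.

**Lemma 3.** *Suppose that, for each $K$ and each weight, $T^{-1}\sum_{t<\theta}\|y_t\|_2^2\to0$ in probability, and that uniformly in $n\le\theta$,*

$$Y_n=\sum_{t<n}\Big(\frac{b(Y_t)}T+\frac{h_t}\varepsilon+\frac{\zeta_{t+1}}{\kappa\varepsilon}\Big)+o_P(1).$$

*Then $\mathbf Y_{\lfloor\tau T\rfloor}$ converges in law to the solution of (9).*

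*Proof.* Note that $\mathbf h_t/\varepsilon=-\nabla F(\mathbf W_t^b)/T$. Change $b$ outside $[-K,K]$ to make it bounded and Lipschitz. After $\theta$, continue $\mathbf Y$ by the Euler scheme for this truncated equation.

By (10), the martingale increments have fourth moments $O(T^{-2})$, and their predictable covariation up to time $\tau T$ tends to $\frac\pi2\tau I$. The martingale central limit theorem [19, Thm. 7.1.4] gives the limit $\sqrt{\pi/2}\,\mathbf B$. The drift increments are $O(1/T)$, so the process is tight and has continuous limit points.

In any limit point, the moment bound ensures that $\mathbf B$ is a martingale, and hence a Brownian motion, for the joint filtration. By the occupation time formula, each coordinate spends zero time at $0$. The drift sums therefore converge despite the discontinuity of $\operatorname{Sign}$.

So every limit point solves the truncated equation, whose law is unique by Girsanov's theorem. Equation (9) does not explode, since $xb(x)\le|\gamma|x^2$. Letting $K\to\infty$ finishes the proof. ∎

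### E. Proof of Theorem 3

As noted under Theorem 4, tracking forces $T=o(M)$, so we may assume this throughout. Put

$$m_t=\overline{y_t},\qquad Y_t=m_t/\varepsilon,\qquad\delta=\frac{\ln M}{\sqrt M},\qquad\omega=\varepsilon+\delta.$$

Let $\zeta'_{t+1}=\|x_{t+1}\|_1-\mathbb E[\|x_{t+1}\|_1\mid\mathcal F_t]$. It is conditionally sub-Gaussian with variance parameter $1/M$.

With probability tending to one, all $1\le t\le M$ and $r=1,\dots,4$ satisfy
$$|\zeta_t|,\ \ |\zeta'_t|,\ \ |\overline{Z_t}|,\ \ \big|\overline{|Z_t|^r}-\mathbb E|Z|^r\big|\ \le\ \delta.$$
For the last bound, truncate at $|Z|\le\ln M$ and use Bernstein's inequality. We work on this event, and note that $h_t=O(\delta)$.

*Step 1: the distribution of the auxiliary parameters.* We claim that for $t\le\theta$ and $r=1,\dots,4$,

$$\|y_t\|_r=\kappa^{-1}(\mathbb E|Z|^r)^{1/r}|m_t|+O(\omega^2),\qquad m_t=aw_t/\kappa+O(\omega^2).\tag{15}$$

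This is clear at $t=0$. Suppose that $t<\theta$ and $\|y_t\|_4\le2K\omega$. Then $w_{t+1}=O(\omega)$ and $\|x_{t+1}\|_r=(\mathbb E|Z|^r)^{1/r}+O(\omega)$. Lemma 1 gives (15) at time $t+1$, with constants independent of $t$. If $t+1<\theta$, then $3^{1/4}/\kappa<2$ gives $\|y_{t+1}\|_4\le2K\omega$ for large $M$, which closes the induction.

Since $\omega^2/\varepsilon\to0$, we have $Y_t=aV_t+o(1)$ for $t\le\theta$. All the $y_{i,t}$ have the same sign, and $\mathbb E|Z|^3=2\kappa$. Hence

$$\overline{y_t^2}=\tfrac\pi2m_t^2+O(\omega^3),\qquad\overline{y_t^3}=\pi m_t^3+O(\omega^4).$$

*Step 2: one round.* Fix $t<\theta$. Write $m=m_t$, $h=h_t$, $\zeta=\zeta_{t+1}$, $\zeta'=\zeta'_{t+1}$ and $u=\Psi^{-1}(w_{t+1})$. We use the expansions
$$\Psi(z)=\kappa(z-z^3/6)+O(z^4),\qquad\mathbb E|z+Z|=\kappa(1+z^2/2)+O(z^4),$$
which hold for all $z$. With Step 1 they give

$$\begin{aligned}
u&=m+h+\zeta/\kappa-\tfrac{\pi-1}6m^3+O(\omega^4+\omega^2\delta),\\
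\|x_{t+1}\|_1&=\kappa\big(1+\tfrac\pi4m^2\big)+\zeta'+O(\omega^3+\omega\delta),\\
\overline{x_{t+1}}&=m+O(\delta).
\end{aligned}$$

Averaging part 1 of Lemma 1 over the clients yields

$$m_{t+1}=au\Big[1+\Big(\frac\pi4+\frac18-\frac1{2\kappa}\Big)m^2+\frac{\zeta'}\kappa+O(\omega^3+\omega\delta)\Big]+O(1/M).$$

Since $\frac{\pi-1}6-\frac\pi4-\frac18+\frac1{2\kappa}=\lambda$, this is

$$m_{t+1}=a\big(m+h-\lambda m^3+\zeta/\kappa+m\zeta'/\kappa\big)+O(\varepsilon^4+\delta^2).\tag{16}$$

*Step 3: summation.* Put $\gamma_M=T(a-1)$ and $\rho_M=T^2/M$. Sum (16) and divide by $\varepsilon$. The stopped martingale $\sum Y_t\zeta'_{t+1}$ has variance $O(T/M)$, so it is negligible by Doob's inequality.

The remainders total $O(\varepsilon\rho_M+\varepsilon\ln^2M)$. This is $o(1+\rho_M)$, as one sees by treating $T\le M^{2/3}$ and $T>M^{2/3}$ separately. Uniformly in $n\le\theta$, we obtain

$$Y_n=\frac1T\sum_{t<n}\big(\gamma_MY_t-a\rho_M\lambda Y_t^3\big)+a\sum_{t<n}\Big(\frac{h_t}\varepsilon+\frac{\zeta_{t+1}}{\kappa\varepsilon}\Big)+o_P(1+\rho_M).\tag{17}$$

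The second sum is $O_P(1)$. In part 1 we have $a\to1$, so Lemma 3 applies. This proves part 1 and the sufficiency in part 2.

*Step 4: necessity.* Suppose that ML-PU tracks BiFL-Full, and take $F=0$. Along a subsequence on which $a$ converges, $Y_{\lfloor\tau T\rfloor}$ tends to a nonzero multiple $Y$ of Brownian motion.

If $|\gamma_M|+\rho_M\to\infty$ along a subsequence, divide (17) by this quantity. A further subsequence gives $\int_0^\tau(c_1Y-c_2Y^3)\,ds=0$ for all $\tau$, with $(c_1,c_2)\ne0$. This would confine $Y$ to at most three values, which is impossible.

So $(\gamma_M,\rho_M)$ is bounded. At any limit point, part 1 shows that the solution of (9) has no drift. Hence $\gamma=\rho=0$. ∎

### F. Proof of Theorem 4

Put $\beta_t=\sin(\pi w_t/2)$ and $P_\beta f(x)=\mathbb Ef(\beta|x|+Z)$. Let $\mu_t$ be the empirical measure of the $x_{i,t}$. Define
$$\nu_0=\mu_0,\qquad\nu_{t+1}=\nu_tP_{\beta_t},\qquad\Delta_t=\mu_t-\nu_t.$$
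Thus $\nu_t$ is the law of an imaginary client that hears the same votes but receives pure noise.

*Step 1: an exact recursion.* Let $A_0=0$ and $A_{t+1}=\beta_{t+1}\sqrt{1+A_t^2}$. By Lemma 2 and induction, $\nu_{t+1}$ is the law of $A_t|Z'|+Z$ with $A_t$ held fixed. Setting $e_t=\frac\pi2\Delta_t(\operatorname{Sign})$, we get

$$\tfrac\pi2w_{t+1}=\arctan A_t+e_{t+1},\qquad A_{t+1}=A_t\cos e_{t+1}+\sin e_{t+1}.\tag{18}$$

We apply Lemma 3 with $b=0$ to $Y_t=\kappa A_t/\varepsilon$. For $t<\theta$ we have $|\beta_t|\le|A_t|=O(\varepsilon)$. Hence $Y_t=V_t+o(1)$, and $|\beta_t|\le1/4$ for large $M$. Consequently, for $t\le\theta$,
$$|x_{i,t}|\le\sum_{0\le k<t}4^{-k}(1+|Z_{i,t-k}|),\tag{19}$$
and the right side has bounded moments of every order.

*Step 2: the size of $\Delta_t$.* We have

$$\Delta_{t+1}=\Delta_tP_{\beta_t}+d_{t+1}+\Xi_{t+1},\tag{20}$$

where $\Xi_{t+1}=\mu_{t+1}-\mathbb E[\mu_{t+1}\mid\mathcal F_t]$ and $d_{t+1}(f)=\overline{\mathbb E_Z[f(y_t+h_t+Z)-f(y_t+Z)]}$. These signed measures have total mass zero, so we identify functions that differ by a constant.

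For locally Lipschitz $f$, define
$$[f]=\operatorname{ess\,sup}\frac{|f'(x)|}{1+|x|},\qquad\|\Delta\|_*=\sup_{[f]\le1}\Delta(f).$$
Differentiation gives $[P_\beta f]\le\frac12[f]$ for $|\beta|\le1/4$. Also $\|d_{t+1}\|_*\le|h_t|(3+\|y_t\|_1)$. Integration by parts and the Cauchy–Schwarz inequality give

$$\|\Xi_{t+1}\|_*^2\le2\int\Xi_{t+1}\big((-\infty,z]\big)^2(1+|z|)^4dz.$$

The conditional variance of $\mathbf 1\{x_{i,t+1}\le z\}$ is at most $\mathbb P(|x_{i,t+1}|\ge|z|\mid\mathcal F_t)$. By conditional independence and (19), $\mathbb E[\|\Xi_{t+1}\|_*^2;\,t<\theta]=O(1/M)$.

Applying (20) to $\operatorname{Sign}$ gives

$$\tfrac2\pi e_{t+1}=\zeta_{t+1}+d_{t+1}(\operatorname{Sign})+\Delta_t(P_{\beta_t}\operatorname{Sign}).\tag{21}$$

Here $P_\beta\operatorname{Sign}(x)=\Psi(\beta|x|)$ is $|\beta|$-Lipschitz, and $|d_{t+1}(\operatorname{Sign})|\le|h_t|=O(M^{-1/2})$. Iterating (20) and then using (21), we obtain

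$$\mathbb E\big[\|\Delta_t\|_*^2+e_t^2;\ t\le\theta\big]=O(1/M).\tag{22}$$

*Step 3: the last term of (21) does not accumulate.* For $|\beta|\le1/4$, let $G_\beta=\sum_{k\ge1}P_\beta^k\operatorname{Sign}$, with each term normalized to vanish at zero. The $k$th term is $|\beta|^k$-Lipschitz. So $G_\beta$ is $2|\beta|$-Lipschitz and satisfies $G_\beta=P_\beta(\operatorname{Sign}+G_\beta)$.

The Gaussian convolution $H=(\operatorname{Sign}+G_\beta)*\phi$ has first and second derivatives bounded uniformly in $\beta$. For $|\beta'|\le1/4$,
$$G_\beta-G_{\beta'}=H(\beta|\cdot|)-H(\beta'|\cdot|)+P_{\beta'}(G_\beta-G_{\beta'}).$$
Since $P_{\beta'}$ contracts $[\cdot]$ by a factor $1/2$, we get $[G_\beta-G_{\beta'}]\le C|\beta-\beta'|$. By (18), $|\beta_t-\beta_{t-1}|\le C(|e_t|+|e_{t-1}|)$ for $1\le t<\theta$.

Write $G_t=G_{\beta_t}$. For $1\le n\le\theta$, (20) and $\Delta_0=0$ give

$$\sum_{t<n}\Delta_t(P_{\beta_t}\operatorname{Sign})=-\Delta_n(G_{n-1})+\sum_{t=1}^{n-1}\Delta_t(G_t-G_{t-1})+\sum_{t<n}d_{t+1}(G_t)+\sum_{t<n}\Xi_{t+1}(G_t).$$

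Each of the four terms is $O_P(\varepsilon^2)$, uniformly in $n$.

- The first is at most $C\varepsilon\big(\sum_{t\le\theta}\|\Delta_t\|_*^2\big)^{1/2}$, and (22) applies.
- The absolute values in the second have expected sum $O(T/M)$, by (22) and the Cauchy–Schwarz inequality.
- The third has $O(T)$ summands, each at most $C\varepsilon|h_t|=O(\varepsilon^2/T)$.
- The fourth is a martingale, since $G_t$ is $\mathcal F_t$-measurable. Its increments have conditional variance $O(\varepsilon^2/M)$, so Doob's inequality applies.

*Step 4: conclusion.* Since $\Psi'$ is Lipschitz,
$$d_{t+1}(\operatorname{Sign})=\kappa h_t+O\big(|h_t|(\|y_t\|_1+|h_t|)\big).$$
By (19), $\mathbb E[\|y_t\|_2^2;\,t<\theta]=O(\varepsilon^2)$. This gives the first hypothesis of Lemma 3, and shows that these errors sum to $O_P(\varepsilon^2)$.

By (18), $A_{t+1}-A_t=e_{t+1}+O(e_{t+1}^2)$ for $t<\theta$. The squares sum to $O_P(\varepsilon^2)$ by (22). Combining this with (21), Step 3 and $\kappa^2\pi/2=1$, we find

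$$Y_n=\sum_{t<n}\Big(\frac{h_t}\varepsilon+\frac{\zeta_{t+1}}{\kappa\varepsilon}\Big)+O_P(\varepsilon),$$

uniformly in $n\le\theta$. Since $\varepsilon\to0$, Lemma 3 completes the proof. ∎
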